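# A Note on How Fast the Flow Through an Acyclic Noisy Network Approaches the Minimum Cut

Claude

*Autonomous unpublished manuscript*

*Summary*—This note concerns the amount of information that can cross a network in $n$ time steps with a fixed probability of error. The network is acyclic, and its branches are discrete memoryless channels with positive transition probabilities. If $C$ is the minimum cut-set value, the amount falls short of $nC$ by at most a constant times $\sqrt n$ if and only if the minimum cut-set is unique. Otherwise the shortfall is at least of order $(n/\log n)^{\gamma_k}$, where $\gamma_k=2^k/(2^{k+1}-1)$ and $k$ is a depth counting repeated crossings of a minimum cut. For every $k$, a network of binary symmetric channels meets this bound within a factor of order $\log n$. Thus all the exponents $2/3,\ 4/7,\ 8/15,\dots$ occur, and branches that carry nothing in any maximum flow can change the exponent.

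---

LET a source and a sink be joined by a finite acyclic network of one-directional branches, with parallel branches allowed. Each branch $e$ is a discrete memoryless channel $W_e$ with finite alphabets, positive transition probabilities, and capacity $C_e>0$. Different branches have independent noise. Every branch is used once in each of $n$ time steps. A node may send any function of what it has received at earlier steps, and the source also knows the message.

Fix $0<\varepsilon<1$. Let $M_n$ be the largest number of equally likely messages that the sink can identify after step $n$ with error probability at most $\varepsilon$. Logarithms are natural unless otherwise stated.

A *cut* is a set $S$ of nodes containing the source but not the sink. Its *cut-set* $\partial S$ consists of the branches leaving $S$, and its *value* is the sum of their capacities. Suppose the least value $C$ is positive. We study the *deficit*
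$$\Delta_n=nC-\log M_n .$$

Suppose two minimum cuts $S_1,S_2$ have different cut-sets. By submodularity, $S=S_1\cap S_2$ and $S'=S_1\cup S_2$ are also minimum cuts. Some branch runs from $S$ to $S'\setminus S$. Otherwise $\partial S$ would lie in both $\partial S_1$ and $\partial S_2$ and, having the same value, would equal both.

Now take any minimum cuts $S\subset S'$ and any branch $e$ from $S$ to $S'\setminus S$. Count the largest number of branches of $\partial S$ on a directed path beginning with $e$. The *depth* of the network is the least such count over all choices of $S,S',e$.

```
 s1 ──e1──► r1 ═══════► m ──f──► t
 ║          ║           ▲        ▲
 ║          ▼           ║        ║
 ╚════════► s2 ──e2───► r2 ══════╝
```
Fig. 1. The network $G_2$. Double lines are wide bundles.

As an example, we build a network $G_k$ from copies of one binary symmetric channel with crossover probability in $(0,\tfrac12)$. The source is $\mathsf s_1$ and the sink is $\mathsf t$. There are single branches $e_i:\mathsf s_i\to\mathsf r_i$ for $1\le i\le k$, and $f:\mathsf m\to\mathsf t$. A *wide bundle* is a set of parallel branches with total capacity at least $3k$ bits. Wide bundles run
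$$\mathsf s_i\to\mathsf s_{i+1},\quad \mathsf r_i\to\mathsf s_{i+1}\quad(i<k),\qquad \mathsf r_i\to\mathsf m\quad(i\ge1),\qquad \mathsf r_i\to\mathsf t\quad(i\ge2).$$
No minimum cut-set contains a wide bundle. Hence the minimum cuts are $S=\{\mathsf s_1,\dots,\mathsf s_k\}$ and $S\cup\{\mathsf r_1,\mathsf m\}$, and the depth is $k$.

*Theorem:* Put $\gamma_k=2^k/(2^{k+1}-1)$. For each network as above and each $\varepsilon$, there are positive constants $c,K$ such that the following hold for all large $n$.

1) If the minimum cut-set is unique, then $\Delta_n\le K\sqrt n$.

2) If it is not unique and the depth is $k$, then
$$c\,(n/\log n)^{\gamma_k}\le\Delta_n\le K\,n^{2/3}(\log n)^{1/3}.$$

3) For $G_k$, $\ \Delta_n\le K\,(n/\log n)^{\gamma_k}\log n$. Thus the exponent of the lower bound in 2) is best possible at every depth.

The max-flow min-cut theorem of Elias, Feinstein and Shannon¹ and of Ford and Fulkerson² identifies the limiting rate $C$. The former authors point out that recoding at the nodes may call for unbounded delay, and the present theorem measures the cost of a deadline. It is known that arbitrary coding over noisy branches cannot exceed the rate $C$,³ even at a fixed error probability.⁴ For a single channel and $\varepsilon<\frac12$, the deficit has order $\sqrt n$,⁵ so 1) cannot be improved in general.

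The closest published work on networks appears to be that of Fong and Tan,⁶ who give second-order bounds of different orders for a Gaussian relay channel, and that of Ling and Scarlett,⁷ who give max-flow bounds on error exponents at zero rate. The upper bound in 2) is routine block forwarding. Our main contributions are the lower bound at arbitrary depth and the construction that meets it.

We first prove the lower bound. It will turn out that the nodes outside $S$ must be able, jointly, to estimate the input of $e$ with little delay. This forces the outputs on $\partial S$ away from their capacity-achieving distribution, whereas the outputs of a good code must stay near it, a principle familiar for single channels.⁸ We begin with the second of these steps.

Let $Q_e$ be the capacity-achieving output distribution of $e$. It is positive, and $D(W_e(\cdot|x)\|Q_e)\le C_e$ for every input letter $x$. We write $Q$ for any product of these distributions. Input letters with identical transition probabilities are identified. The constants $c,K$ may change from line to line. They depend only on the network and $\varepsilon$.

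*Lemma 1:* Let $\Omega$ be a finite random variable. Let a word $X$ of length $\ell\ge3$ and a variable $V$ be functions of $\Omega$, where $V$ takes at most $e^\sigma$ values and $\sigma\ge1$. Send each letter of $X$ independently through a prescribed channel of the network, obtaining $Y$, and put $w=D(P_Y\|Q)$. Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $Y$. Then
$$I(V;Y)\le K\Big[I(V;Y\mid\Omega')+(w+1)\sqrt{\sigma\log\ell}\Big].$$

The proof uses leave-one-out posteriors, as in the area theorems of coding theory.⁹ Its adapted test of a log-likelihood ratio is related to the method of Eldan and Lee.¹⁰

*Proof:* Fix a position $t$, with channel $W$, and let $Y_{\sim t}$ denote the other outputs. Put
$$\pi(x)=P(X_t=x\mid Y_{\sim t}),\qquad \pi^V(x)=P(X_t=x\mid Y_{\sim t},V),$$
$$R=\pi W,\qquad R^V=\pi^VW,\qquad \varphi=\log(R/Q).$$
Positivity of $W$ makes $\varphi$ bounded. Write $E_t$ for expectation given $(V,Y_{<t})$, and define
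$$A_t(x,y)=E_t\big[\pi(x)R^V(y)/R(y)\big],\qquad B_t(x,y)=E_t\big[\pi^V(x)\varphi(y)\big].$$
Let $a_t=\max_{x,y,y'}|A_t(x,y)-A_t(x,y')|$, and define $b_t$ from $B_t$ in the same way. The law of $Y_t$ given $(V,Y_{<t})$ is $p_t=E_tR^V$. Put $d_t=\max_y|p_t(y)-Q(y)|$. We claim that
$$d_t\le K(a_t+b_t).\tag{1}$$

Direct substitution gives
$$\sum_{x,y}\big(W(y|x)-Q(y)\big)(B_t-A_t)(x,y)=E_t\Big[D(Q\|R)+\sum_yR^V(y)\big(\varphi(y)-1+e^{-\varphi(y)}\big)\Big].$$
The left side is at most $K(a_t+b_t)$, because $W(\cdot|x)-Q$ sums to zero. The last sum on the right is nonnegative. Also $D(Q\|R)=\sum_yQ(e^\varphi-1-\varphi)\ge c\max_y\varphi^2$. Hence both $E_tD(Q\|R)$ and $E_t\max_y\varphi^2$ are at most $K(a_t+b_t)$.

Since $\sum_yQ(y)B_t(x,y)=-E_t[\pi^V(x)D(Q\|R)]$, it follows that $|B_t|\le K(a_t+b_t)$. Finally,
$$Q(y)\sum_xA_t(x,y)=E_t\big[R^V(y)e^{-\varphi(y)}\big]=p_t(y)-\sum_xW(y|x)B_t(x,y)+O\big(E_t\varphi(y)^2\big).$$
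So $p_t/Q$ varies with $y$ by at most $K(a_t+b_t)$. Its mean under $Q$ is 1, and (1) follows.

Next we bound $a_t$. Let $X'$ be the word belonging to $\Omega'$. By Bayes' rule, the law of $(X'_t,Y_t)$ given $(V,Y_{<t})$ is $W(y|x)A_t(x,y)$. Use Pinsker's inequality to compare it with the law that has the same first marginal and the transition matrix $W$. Since $(\Omega',Y)$ is distributed as $(\Omega,Y)$,
$$c\,Ea_t^2\le H(Y_t|X'_t)-H(Y_t|X'_t,V,Y_{<t})\le I(V;Y_t\mid\Omega',Y_{<t}).$$
Therefore
$$\sum_tEa_t^2\le K\,I(V;Y\mid\Omega').\tag{2}$$

To deal with $b_t$, let $J_t$ be the indicator of the event $\sum_{u<t}d_u^2\le\sigma$. Then $\sum_tJ_td_t^2\le2\sigma$. Choose $x_t,y_t^+,y_t^-$, as functions of $(V,Y_{<t})$, with $B_t(x_t,y_t^+)-B_t(x_t,y_t^-)=b_t$. Put
$$\xi_t=J_td_t\,1\{X_t=x_t\}\left(\frac{1\{Y_t=y_t^+\}}{W(y_t^+|x_t)}-\frac{1\{Y_t=y_t^-\}}{W(y_t^-|x_t)}\right).$$
This has mean zero given $(\Omega,Y_{\sim t})$, and $|\xi_t|\le KJ_td_t$. Thus $N=\sum_t\xi_t$ is a sum of martingale differences, and Hoeffding's lemma gives $P(|N|>z)\le2e^{-cz^2/\sigma}$.

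Let $F=\log(P(Y)/Q(Y))$. It equals $\varphi(Y_t)$ plus a function of $Y_{\sim t}$, so $E[F\xi_t]=E[J_td_tb_t]$. Both $|F|$ and $|N|$ are at most $K\ell$. Also $E|F|\le w+2$, because $P(F<-z)\le e^{-z}$. Splitting the expectation at $|N|=K\sqrt{\sigma\log\ell}$, we obtain
$$\sum_tE[J_td_tb_t]=E[FN]\le K(w+1)\sqrt{\sigma\log\ell}.\tag{3}$$

Put $T=\sum_tE[J_td_t^2]$. By (1)–(3) and the Cauchy–Schwarz inequality,
$$T\le K\sqrt{T\,I(V;Y|\Omega')}+K(w+1)\sqrt{\sigma\log\ell}.$$
So $T$ satisfies the bound asserted in the lemma, and it suffices to show that $I(V;Y)\le KT+2$.

Let $\nu$ be the last $t$ with $J_t=1$. Then
$$I(V;Y)=E\log\frac{P(Y_{\le\nu}|V)}{Q(Y_{\le\nu})}+E\log\frac{Q(Y_{\le\nu})}{P(Y_{\le\nu})}+E\log\frac{P(V|Y)}{P(V|Y_{\le\nu})},$$
where the probabilities are those for a fixed time, evaluated at time $\nu$. The first term is $\sum_tE[J_tD(p_t\|Q)]\le KT$.

The processes $Q(Y_{\le t})/P(Y_{\le t})$ and $e^{-\sigma}/P(V|Y_{\le t})$ are nonnegative martingales of mean at most 1, in the filtrations of $Y_{\le t}$ and $(V,Y_{\le t})$ respectively. By the maximal inequality, the positive part of the logarithm of either maximum has mean at most 1. So the second term is at most 1, and the third is at most $\sigma P(\nu<\ell)+1\le T+1$. This proves Lemma 1.

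We now apply Lemma 1 repeatedly, trading one block of outputs at a time for a random sample of input letters. Revealing such a sample is the device known as pinning.¹¹ Call an input letter $x$ of the branch $e$ *null* if $W_e(\cdot|x)=Q_e$.

*Lemma 2:* There is a constant $\eta>0$ with the following property. Take $k$ disjoint nonempty groups of branches, the first being $\{e\}$, and use each branch $\ell\ge3$ times. Let $Y_i$ be the block of outputs of group $i$. Suppose the inputs of group $i$ are functions of a finite random variable $\Omega$ and of $Y_1,\dots,Y_{i-1}$, and that its noise is independent of these. Let $U$ be the input word of $e$. Suppose that the expected fraction of null letters in $U$ is at most $\eta$, and that some function of $(Y_1,\dots,Y_k)$ estimates $U$ with an expected fraction of errors at most $\eta$. Then $w=D(P_{Y_1\cdots Y_k}\|Q)$ satisfies
$$w+1\ge c\,\ell^{\,2^{-k}}/\log\ell .$$

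*Proof:* Constants do not depend on $\eta\le\frac12$ until it is fixed at the end. Draw positions $t_1,t_2,\dots$ independently and uniformly from $1,\dots,\ell$. All entropies below are conditional on these positions. Put
$$V_a=(U_{t_1},\dots,U_{t_a}),\qquad h_i(a)=H(U_{t_{a+1}}\mid V_a,Y_1,\dots,Y_i).$$
The function $h_i$ is nonincreasing, and Fano's inequality gives $h_k(0)\le K\sqrt\eta$.

Condition on the positions, on $V_a$ and on $Y_{<i}$. Apply Lemma 1 to $Y_i$, taking for $V$ the next $s$ sampled letters, and then average. The averaged divergence is at most $w+H(V_a)\le w+Ka$.

Let $U'$ be the word belonging to the copy $\Omega'$. Every distribution $p$ satisfies $1-\sum_xp(x)^2\le H(p)$, so $U$ and $U'$ differ at a newly sampled position with probability at most $h_i(a)$. By Fano's inequality, the information term on the right in Lemma 1 is at most $H(V|\Omega')\le Ks\sqrt{h_i(a)}$. Moreover,
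$$s\,h_{i-1}(a+s)\le H(V|V_a,Y_{<i})\le I(V;Y_i|V_a,Y_{<i})+s\,h_i(a).$$
Together these give
$$h_{i-1}(a+s)\le K\sqrt{h_i(a)}+K(w+a+1)\sqrt{(\log\ell)/s}.\tag{4}$$

Set $a_k=0$ and $a_{i-1}=a_i+\lceil(w+a_i+1)^2(\log\ell)/\eta\rceil$. Using (4) $k$ times, we find $h_0(a_0)\le K\eta^{2^{-k-1}}$. Hence
$$H(U)\le H(V_{a_0})+\ell\,h_0(a_0)\le Ka_0+K\eta^{2^{-k-1}}\ell .$$
On the other hand, at least half the letters are non-null on average, so
$$H(U)\ge I(U;Y_1)=\sum_tE\,D(W_e(\cdot|U_t)\|Q_e)-D(P_{Y_1}\|Q)\ge c\ell-w.$$
For a sufficiently small fixed $\eta$ we conclude that $w+a_0\ge c\ell$.

The numbers $z_i=(w+a_i+1)(\log\ell)/\eta$ satisfy $z_{i-1}\le3z_i^2$. Thus $c\ell\le3z_0\le(3z_k)^{2^k}$, which proves Lemma 2.

We return to the network. Choose $S,S',e$ realizing the depth $k$, and take a code with $M=M_n$ messages. Put $\Delta=\max(\Delta_n,\sqrt n\log n)$. Since $\gamma_k>\frac12$, it suffices to prove the lower bound for $\Delta$, and we may suppose $\Delta\le n^{3/4}$.

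Call an event *rare* if its probability is at most $Ke^{-c\log^2n}$. We shall discard $O(n)$ rare events. Many come from the following comparison, valid for any two laws on a finite set:
$$P\{z:P(z)<e^{-\Delta}P'(z)\}\le e^{-\Delta}.\tag{5}$$

Regard each channel use as an independent random map from inputs to outputs. Fix the maps on all branches outside $\partial S\cup\partial S'$ at values for which the error probability is still at most $\varepsilon$. Divide the remaining branches into
$$\mathcal A=\partial S\setminus\partial S',\qquad\mathcal B=\partial S'\setminus\partial S,\qquad\mathcal D=\partial S\cap\partial S'.$$
Then $e\in\mathcal A$. The sets $\mathcal A$ and $\mathcal B$ have the same total capacity $A$, and $\mathcal D$ has capacity $C-A$.

Let $\omega$ be the message. At time $\tau$, let $v$ be the record of outputs on all three sets, and let $u$ be its part on $\mathcal B\cup\mathcal D$. All inputs are functions of $\omega$ and the earlier part of $v$. The inputs on $\mathcal B$ depend on $v$ alone. The sink's decision is a function of $u$ at time $n$.

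Let $\alpha,\beta,\delta$ be the products of $W(y|x)/Q(y)$ over all uses of $\mathcal A,\mathcal B,\mathcal D$, respectively, up to time $\tau$. Define
$$L=\frac1M\sum_\omega\alpha\delta,\qquad\lambda=\frac{P(u|\omega)}{Q(u)}.$$
Then $P(\omega,v)=Q(v)\alpha\beta\delta/M$ and $P(v)=Q(v)\beta L$. A subscript will indicate the time when necessary. Call $(\omega,v)$ *good* at time $\tau$ if
$$\alpha,\beta\le e^{\tau A+\Delta},\qquad\delta\le e^{\tau(C-A)+\Delta},\qquad L\ge e^{-\Delta},\tag{6}$$
$$\lambda\ge e^{\tau C-3\Delta},\qquad P(u)\le e^{6\Delta}Q(u).\tag{7}$$

Apart from rare events, correct decoding implies goodness at every time. The first three bounds in (6) follow from Azuma's inequality, since each $\log(W/Q)$ is bounded and has conditional mean at most the branch capacity. The fourth follows from (5) with $P'(v)=Q(v)\beta$.

For the first bound in (7), replace the outputs on $\mathcal B\cup\mathcal D$ after time $\tau$ by independent samples from $Q$. In this altered experiment, $(\omega,u_n)$ has law $Q(u_n)\lambda_\tau/M$. Correct decoding with $\lambda_\tau<e^{\tau C-3\Delta}$ therefore has probability at most $e^{\tau C-3\Delta}/M$. By Azuma's inequality, the likelihood ratio of the true experiment to the altered one rarely exceeds $e^{(n-\tau)C+\Delta}$. The product of these two bounds is at most $e^{-\Delta}$, as required.

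For the second bound in (7), note that the probability of decoding correctly while $P(\omega|u_n)<e^{-\Delta}$ is at most $e^{-\Delta}$. Also $Q(v)\alpha\lambda/M$ is a probability law, as one sees by summing first over the outputs on $\mathcal A$. So (5) gives $\lambda_n\le e^\Delta\beta_n\delta_n$. Hence
$$P(u_n)\le e^\Delta Q(u_n)\lambda_n/M\le e^{5\Delta}Q(u_n).$$
Applying (5) to the law $P(u_\tau)Q(u_{>\tau})$ gives the bound at time $\tau$.

In the same way, correct decoding implies $P(\omega|v_n)=\alpha_n\delta_n/(ML_n)\ge e^{-\Delta}$, apart from a rare event. With (6), this yields
$$L_n\le e^{4\Delta}\tag{8}$$
and $\alpha_n\delta_n\ge e^{nC-3\Delta}$. If $e$ carries $N_0$ null letters, Azuma's inequality gives $\alpha_n\le e^{nA-N_0C_e+\Delta}$. Consequently $N_0\le5\Delta/C_e$.

We now show that the input of $e$ can be estimated at every time. Given $v$, call two messages *far* if their input words on $e$ up to time $\tau$ differ in more than $r$ places. Let $\rho<1$ be the largest value of $\sum_y\sqrt{W_e(y|x)W_e(y|x')}$ for $x\ne x'$. Draw $\omega'$ independently from the posterior given $v$, and mark its quantities with primes. If both messages are good, (6) and (7) give
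$$P(\omega,\omega',v)=\frac{Q(v)\beta\alpha\alpha'\delta\delta'}{M^2L}\le e^{11\Delta}\,Q(v)\sqrt{\alpha\alpha'}\,\frac{\lambda\lambda'}{M^2}.$$

Fix $\omega,\omega',u$, and let $y$ range over the outputs on $\mathcal A$. If $d(y)$ is the number of disagreements on $e$, summing backward in time shows that
$$\sum_yQ(y)\sqrt{\alpha\alpha'}\,\rho^{-d(y)}\le1.$$
Thus the probability that the two messages are good and far is at most
$$e^{11\Delta}\rho^r\sum_{u:\,P(u)\le e^{6\Delta}Q(u)}\frac{P(u)^2}{Q(u)}\le e^{17\Delta}\rho^r.$$
Take $r=K_1\Delta$, with $K_1\ge\max(1,5/C_e)$ so large that this is at most $e^{-2\Delta}$.

For each $v$ having a good message, choose a good $\hat\omega(v)$ that minimizes
$$\theta(v)=P(\omega\text{ is good and far from }\hat\omega(v)\mid v).$$
For other $v$, choose $\hat\omega(v)$ arbitrarily, so that $\theta(v)=0$. Then
$$\theta(v)^2\le\theta(v)P(\text{good}\mid v)\le P(\text{both good and far}\mid v),$$
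and so $E\theta\le e^{-\Delta}$. Apart from rare events, therefore, correct decoding implies that the input word generated by $\hat\omega(v)$ has at most $r$ errors at every time.

It remains to find an interval to which Lemma 2 applies. Give a branch of $\partial S$ *level* 0 if no path beginning with $e$ ends with it. Otherwise its level is the largest number of branches of $\partial S$ on such a path. The positive levels are $1,\dots,k$, and $e$ alone has level 1. An output at a positive level can influence inputs on $\partial S$ only at higher levels.

Let $Z$ consist of all random maps on $\mathcal B$ and all outputs at level 0. Let $Y^\tau$ be the outputs at positive levels up to time $\tau$. The noise at positive levels is independent of $(\omega,Z)$, and $(Z,Y^\tau)$ determines $v_\tau$.

Given the maps on $\mathcal B$, the outputs on $\partial S$ have law $QL_n$. Apply (5) conditionally, once to the outputs at level 0 and once to the outputs at positive levels after time $\tau$. Apart from rare events, (8) then implies
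$$P(Y^\tau|Z)\le e^{6\Delta}Q(Y^\tau)\quad\text{for all }\tau.\tag{9}$$

Take $m=\lfloor n/\ell\rfloor$ successive windows of length $\ell=\lceil2r/\eta\rceil$. Let $\mathcal E_j$ be the event that, at the end of each of the first $j$ windows, the estimate has at most $r$ errors, at most $r$ null letters have been sent on $e$, and the inequality in (9) holds. We have shown that $P(\mathcal E_m)\ge1-\varepsilon-o(1)$.

Put $\mathcal H_j=(Z,Y^{j\ell})$, and let $Y_{(j)}$ be the outputs at positive levels in window $j$. Define
$$g_j=\frac{P(Y_{(j)}\mid\mathcal H_{j-1},\mathcal E_{j-1})}{Q(Y_{(j)})},\qquad\pi_j=P(\mathcal E_j\mid\mathcal H_j,\mathcal E_{j-1}).$$
On $\mathcal E_j$ we have
$$\prod_{i\le j}g_i\pi_i=\frac{P(Y^{j\ell},\mathcal E_j\mid Z)}{Q(Y^{j\ell})}\le e^{6\Delta}.$$
Apply this at the last $j$ for which $\mathcal E_j$ holds, and bound the next factor $g_{j+1}$, if there is one, by $e^{K\ell}$. The result is
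$$\sum_j1_{\mathcal E_{j-1}}\log g_j\le6\Delta+K\ell+\sum_j1_{\mathcal E_j}\log(1/\pi_j).$$
Since $\pi\log(1/\pi)\le1-\pi$, the last sum has mean at most $\sum_jP(\mathcal E_{j-1}\setminus\mathcal E_j)\le1$.

Given $\mathcal H_{j-1}$ and $\mathcal E_{j-1}$, let $w_j$ be the divergence of the law of $Y_{(j)}$ from $Q$, and let $q_j$ be the probability that $\mathcal E_j$ fails. We now have
$$\sum_jE\big[1_{\mathcal E_{j-1}}(w_j+\ell q_j)\big]\le K\ell,\qquad\sum_jP(\mathcal E_{j-1})\ge cm.$$
So for some window and some history, $w_j\le K\ell/m$ and $q_j\le K/m=o(1)$.

Conditioning on this history and on $\mathcal E_{j-1}$ changes the law of the message. It leaves the window's noise at positive levels unchanged and independent of the message. The expected fractions of errors and of null letters in the window are at most $r/\ell+q_j\le\eta$. Lemma 2, with the levels as groups, now gives
$$K\ell^2/n+1\ge c\,\ell^{\,2^{-k}}/\log n.$$
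As $\ell^2\ge n$, it follows that $\ell^{\,2-2^{-k}}\ge cn/\log n$. Since $\ell\le K\Delta$, the lower bound in 2) is proved.

We turn to the constructions. Feinstein's lemma¹² and Hoeffding's inequality give the following form of the coding theorem. For $z\ge1$, $\ell$ uses of a branch $e$ can carry any one of at least $\exp(\ell C_e-K\sqrt{\ell z})$ messages, each with error probability at most $e^{-z}$.

By the max-flow min-cut theorem, there are finitely many paths $p$ from source to sink, with positive flows $\phi_p$ summing to $C$, whose load $\phi_e$ on each branch is at most $C_e$. Give path $p$ the share $\phi_p/\phi_e$ of each of its branches. To do this, assign each time step to a path that has so far received no more than its share. Every path then stays within a constant of its share.

Consequently, in any interval of length at least $T\phi_e/C_e$, branch $e$ can pass along $p$ a packet of
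$$\phi_pT-K\sqrt{(T+1)z}\tag{10}$$
nats with error probability at most $e^{-z}$. If (10) is negative, the packet is empty.

Divide time into frames, and let each packet be decoded and advanced by one branch per frame. With equal frames of length $T$ and $z=2\log n$, the total error probability tends to zero and the deficit is at most $K\big(T+n\sqrt{(\log n)/T}\big)$. The choice $T=n^{2/3}(\log n)^{1/3}$ proves the upper bound in 2).

Now suppose the minimum cut-set is unique, and let $h$ be the number of nodes. For some $\mu>1$, dividing the capacities of all other branches by $\mu^h$ leaves the minimum value equal to $C$. We may therefore choose the flow with $\phi_e\le\mu^{-h}C_e$ off the cut-set. Each path meets the cut-set exactly once, since the total flow equals its value.

Use frames of lengths $T_j=b\mu^{-|j|}$ for $|j|\le J=\lceil\log n/\log\mu\rceil+h$, with $b\le n$ chosen so that the lengths sum to $n$. For $|j|\le J-h$, each path carries a packet that crosses the cut-set in frame $j$. Its other branches are crossed in frames of length at least $\mu^{-h}T_j$, so (10) applies with $T=T_j$ along the whole path.

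Take $z=|j|+K_2$, with $K_2$ large enough to make the total error probability at most $\varepsilon$. The $2h$ outermost frames have length at most 1. Hence
$$\Delta_n\le K+K\sum_{|j|\le J}\sqrt{(n\mu^{-|j|}+1)(|j|+K_2)}\le K\sqrt n,$$
which proves 1).

To prove 3), we drive $e_1$ slightly above capacity and let $e_2$ supply what the noise turns out to require. This supplement is also sent above capacity and is completed by $e_3$, and so on. Only the last and shortest block needs a safety margin. Successively shorter corrections are familiar from Ahlswede's feedback scheme.¹³ Here no branch has feedback to its own input.

We now measure in bits. Let $C_0<1$ be the capacity of the binary symmetric channel, and put $\Lambda=\log_2n$ and $g=\lceil3\Lambda\rceil$. Given an output $y$ of length $m$, the *score* of a word $x$ is $\log_2(2^mW(y|x))$. Two facts will be used.

- By Markov's inequality, an independent uniform word has score at least $z$ with probability at most $2^{-z}$.
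- The score of the transmitted word depends only on the noise. By Hoeffding's inequality, it lies within $K_0\sqrt{m\Lambda}$ of $mC_0$ except with probability $n^{-3}$.

We apply the second fact to $O(n)$ fixed sets of channel uses, and count any exception as an error. Define
$$\ell=\ell_1=\lceil\Lambda(n/\Lambda)^{\gamma_k}\rceil,\qquad\ell_{i+1}=\big\lceil3K_0\sqrt{\ell_i\Lambda}/C_0\big\rceil,$$
$$b_i=\big\lceil\ell_iC_0+K_0\sqrt{\ell_i\Lambda}\big\rceil\quad(i<k),\qquad b_k=\big\lfloor\ell_kC_0-K_0\sqrt{\ell_k\Lambda}\big\rfloor-g.$$
Then $\ell_i/\Lambda$ has order $(\ell/\Lambda)^{2^{1-i}}$ and tends to infinity. The choice of $\gamma_k$ gives
$$(n/\ell)\sqrt{\ell_k\Lambda}\le K\ell,\qquad\sqrt{n\Lambda}\le\ell.\tag{11}$$

Use frames of length $\ell$ and $N=\lfloor n/\ell\rfloor-2k-K_3$ overlapping rounds, where $K_3$ is a large integer. Round $q$ uses $e_i$ in frame $q+2(i-1)$. In that frame, $\mathsf s_i$ sends a string $\mathbf m_i$ of $b_i$ bits in $\ell_i$ uses. Each round and branch has its own uniform random codebook.

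The string $\mathbf m_1$ consists of new message bits. For $i<k$, node $\mathsf s_{i+1}$ receives $\mathbf m_i$ and the corresponding output through its two wide bundles. It computes the score $\iota_i$ of the transmitted word and sets
$$j_i=b_i-\lfloor\iota_i\rfloor+g.$$
It forms $\mathbf m_{i+1}$ from three parts: the number $j_i$ written in $g$ bits, the first $j_i$ bits of $\mathbf m_i$, and new message bits to fill the remaining space. For large $n$ we have $0\le j_i\le\min(b_i,\,b_{i+1}-g)$, so this is possible. Put $j_k=0$.

For $i\ge2$, the other $N(\ell-\ell_i)$ uses of $e_i$ in these frames carry one long codeword, prepared by the source and decoded by the sink. It conveys $N(\ell-\ell_i)C_0-O(\sqrt{n\Lambda})$ bits with error probability at most $n^{-3}$.

The source supplies each later $\mathsf s_i$ with these code letters and with new bits, at most $\ell$ of each per frame. Unused bits are stored. Each $\mathsf r_i$ copies its outputs to all its bundles. No bundle carries more than $2k\ell$ bits per frame, so each such transfer can be made with error probability at most $n^{-3}$.

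Given the first $j_i$ bits of $\mathbf m_i$, choosing the remaining bits by highest score fails with probability at most $2^{b_i-j_i-\iota_i}\le n^{-3}$. Node $\mathsf m$ therefore decodes $\mathbf m_k,\dots,\mathbf m_1$ in that order, finishing round $q$ before frame $q+2k$. The sink similarly decodes $\mathbf m_k,\dots,\mathbf m_2$. It then lacks only the last $b_1-j_1\le\iota_1$ bits of each $\mathbf m_1$, and it knows the lengths of these suffixes.

The suffixes cross $f$ by a random tree code. In frame $q+2k$, node $\mathsf m$ sends $\ell$ uniform random letters indexed by the suffixes of rounds $1,\dots,q$. After the last round it sends $K_3\ell$ more, indexed by all the suffixes. The sink chooses the sequence of suffixes of the known lengths that has the highest total score.

At most $2^{(N-q+1)\ell C_0+K_0\sqrt{n\Lambda}}$ competitors first differ from the truth in round $q$. From that round on, their letters are independent of the transmitted ones, whose score there is at least $(N-q+1+K_3)\ell C_0-K_0\sqrt{n\Lambda}$. By (11), for large $K_3$ the probability that any of them ties or wins is at most $n^{-3}$. The total error probability is thus $O(n^{-2})$, and some fixed choice of codebooks does as well.

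It remains to count the message bits. Branch $e_1$ takes $Nb_1$ new bits. For $i\ge2$, a round has room on $e_i$ for $b_i-b_{i-1}+\lfloor\iota_{i-1}\rfloor-2g$ new bits. Over all rounds this is at least
$$N\big(b_i-b_{i-1}+\ell_{i-1}C_0-2g-1\big)-K_0\sqrt{n\Lambda}.$$
Assign that many message bits to $e_i$ in advance, rounded down, and pad any further space with zeros. On adding, the $b_i$ telescope. Including the long codewords and using (11), the total is
$$kN\ell C_0-O\big(N\sqrt{\ell_k\Lambda}+\sqrt{n\Lambda}\big)=knC_0-O(\ell).$$
The minimum cut-set value of $G_k$ is $kC_0$. This proves 3) and completes the proof of the theorem.

The original argument¹ passes to a reduced network, discarding capacity that a maximum flow does not need. That step preserves $C$, but it need not preserve the order of the deficit. If every branch carries positive flow in some maximum flow, then no branch enters a minimum cut. Such a network either has a unique minimum cut-set or has depth 1, and in the latter case $\log\Delta_n/\log n\to2/3$.

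In $G_k$, the bundles $\mathsf r_i\to\mathsf s_{i+1}$ carry nothing in any maximum flow. Deleting them nevertheless changes the exponent from $\gamma_k$ to $2/3$. For an arbitrary network of depth $k\ge2$, the theorem only confines the growth of the deficit between these two exponents. We have not determined it further, nor treated networks with directed cycles.

The lower bound also applies to several input and output nodes. Suppose that no branch enters an input or leaves an output, and that independent, uniformly distributed messages must travel from given inputs to given outputs. Merge the inputs into one source and the outputs into one sink. The resulting network is acyclic, and any code for the original problem is a code for it. If it has minimum value $C$, more than one minimum cut-set, and depth $k$, then the total information delivered in $n$ steps, with overall error probability at most $\varepsilon$, is at most $nC-c\,(n/\log n)^{\gamma_k}$ for large $n$.

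---

¹ P. Elias, A. Feinstein, and C. E. Shannon, "A note on the maximum flow through a network," *IRE Trans. Inform. Theory*, vol. 2, 1956.

² L. R. Ford, Jr. and D. R. Fulkerson, "Maximal flow through a network," *Can. J. Math.*, vol. 8, 1956.

³ L. Song, R. W. Yeung, and N. Cai, "A separation theorem for single-source network coding," *IEEE Trans. Inform. Theory*, vol. 52, 2006; R. Koetter, M. Effros, and M. Médard, "A theory of network equivalence, Part I," *ibid.*, vol. 57, 2011.

⁴ S. L. Fong and V. Y. F. Tan, "Strong converse theorems for multimessage networks with tight cut-set bound," arXiv:1606.04678.

⁵ V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inform. Theory*, 1962; Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

⁶ S. L. Fong and V. Y. F. Tan, "Achievable rates for Gaussian degraded relay channels with non-vanishing error probabilities," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

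⁷ Y. H. Ling and J. Scarlett, "Maxflow-based bounds for low-rate information propagation over noisy networks," arXiv:2304.02226.

⁸ S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inform. Theory*, vol. 43, 1997; Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *ibid.*, vol. 60, 2014.

⁹ C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

¹⁰ R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, 2018.

¹¹ A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommun.*, vol. 19, 2008.

¹² A. Feinstein, "A new basic theorem of information theory," *IRE Trans. Inform. Theory*, no. PGIT-4, 1954.

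¹³ R. Ahlswede, "A constructive proof of the coding theorem for discrete memoryless channels with feedback," *Trans. Sixth Prague Conf. Inform. Theory*, 1973.
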